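# Node-Private Gradient Descent Without Alternating Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** When training examples sit on the edges of a graph whose nodes are people, node-level differential privacy must hide a person together with every example that involves them. Bobocea and Smith (2026) gave a gradient descent algorithm with this guarantee. Its privacy rests on one combinatorial fact: a greedy sum of edge weights in $[-1,1]$, computed with degree bound $D$, moves by at most $D$ when a node is inserted. The known proof organizes the edges on which two greedy runs disagree into alternating paths. It then estimates the weight along these paths, once from above and once from below.

We give a short, self-contained proof for the same algorithm, with the same constants and running time. We track one number, the amount of unused degree budget that the first run has and the second lacks. A single telescoping sum then gives both bounds, and no structural description of the two outputs is needed.

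## I. Introduction

Differential privacy (DP) [1] limits how much a trained model can depend on any one person. In an email corpus or a social network, each example involves two people, and one person can take part in arbitrarily many examples. Such a dataset is a graph with examples on its edges, and the guarantee that protects people is *node DP* [2], [3], [4].

Bobocea and Smith [5] achieve this guarantee for gradient descent by computing each coordinate of the gradient greedily, following Aden-Ali, Sealfon, Smith, Steinke, and Ullman [6]. The greedy procedure scans edges from heaviest to lightest and keeps an edge unless one of its endpoints already has $D$ kept edges. Inserting one node can change almost all of its decisions. The whole difficulty of the privacy proof is to show that the total kept weight nevertheless changes very little.

### A. Contributions & Results

We give a simpler proof of the main guarantees of [5]: the signed sum of edge weights has a $D$-Lipschitz extension computable in quasilinear time (Theorem 4), and the resulting gradient descent algorithm is node-level $\mu$-Gaussian DP (Theorem 5). The algorithms and these two statements are due to [5], [6]. Our contribution is the analysis. It imports only the standard privacy properties of Gaussian noise and composition.

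*Technical contribution: Comparing Budgets.* Give each node its own degree budget, and let $W(G,b)$ be the weight that the greedy procedure keeps under budgets $b$. For weights in $[0,1]$ and any two budget vectors, we show that

$$W(G,a)-W(G,b)\le\sum_u\max\{a(u)-b(u),0\}.$$

The right-hand side, evaluated on the remaining budgets, serves as a potential. An edge kept by the first run alone uses up at least one unit of it. An edge kept by the second run alone creates at most one unit, and that unit can only be spent later, on an edge that is no heavier.

Deleting a node amounts to lowering its budget from $D$ to $0$. The inequality therefore says that deletion costs at most $D$. With $a$ and $b$ exchanged, it says that deletion never gains anything. This one calculation replaces the path decomposition of [7], its weighted refinement and the upper bound in [6], and the separate lower-bound argument in [5].

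### B. Definitions

We use Gaussian differential privacy (GDP), due to Dong, Roth, and Su [8], in the equivalent form adopted in [5].

**Definition 1.** A mechanism $\mathcal M$ is *$\mu$-GDP* if, for every two neighboring datasets $G,G'$, some randomized map sends $N(0,1)$ to the law of $\mathcal M(G)$ and sends $N(\mu,1)$ to the law of $\mathcal M(G')$.

By definition, postprocessing preserves GDP. We need two further facts.

**Theorem 1** ([8, Theorem 2.7]). If a real-valued function $f$ satisfies $|f(G)-f(G')|\le\Delta$ for all neighbors $G,G'$, then releasing $f(G)+N(0,\sigma^2)$ is $(\Delta/\sigma)$-GDP.

**Theorem 2** ([8, Corollary 3.3]). Suppose $n$ mechanisms are run in sequence, and the $k$th is $\mu_k$-GDP for every fixed value of the earlier outputs. Then their joint output is $\sqrt{\mu_1^2+\dots+\mu_n^2}$-GDP.

### C. Differential Privacy for Network-Structured Data

A dataset is a finite simple graph $G=(V,E,x)$, in which edge $e$ carries a record $x(e)$. Two datasets are *node neighbors* if one results from the other by deleting a node with its incident edges and their records. All privacy statements below refer to this relation.

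Let $\mathcal G^{I}$ denote the graphs whose records are real weights in an interval $I$. For a degree bound $D\in\{1,2,\dots\}$, let $\mathcal G^I_D$ denote those of maximum degree at most $D$. Write $f_{\rm sum}(G)=\sum_{e\in E}x(e)$. An *$L$-Lipschitz extension* of $f_{\rm sum}$ from $\mathcal G^I_D$ to $\mathcal G^I$ is a function on $\mathcal G^I$ that equals $f_{\rm sum}$ on $\mathcal G^I_D$ and changes by at most $L$ between node neighbors.

### D. Related Work

*Greedy Projections for Node Privacy.* The closest work is the chain of arguments in [7], [6], [5]. Day, Li, and Lyu [7] analyze the unweighted greedy projection by expressing the difference between its outputs on neighboring graphs as at most $D$ alternating paths. Aden-Ali et al. [6] introduce sorting by weight. They show that weights are then nonincreasing along each path (their Claim 4.4), and bound the resulting alternating sums to obtain sensitivity $D$ for weights in $[0,1]$ (their Theorem 4.2).

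Bobocea and Smith [5] invoke both results. They add the new node's edges one at a time and pair the terms along each path, according to the parity of its length, to show that the kept weight never decreases. They then treat positive and negative weights separately to obtain sensitivity $D$ on $[-1,1]$. We keep this last step and replace everything before it.

*Comparing Two Runs of a Matching Algorithm.* Alternating paths are also the usual tool for ordinary greedy matching; see Derakhshan and Yu [9, Lemma 4.2]. Their lemma models deletion by marking a node unavailable, and records that the two runs' sets of available nodes differ in one element. These are the unit-budget counterparts of our zero budget and our potential.

Comparing states directly is familiar from stochastic matching, where many policies are nonexpansive in the $\ell_1$ distance between queue vectors [10], [11]. Our potential is a one-sided version of that distance. Ahmadian, Cohen, and Roghani [12, Appendix A] follow the signs of budget differences through a greedy pass for bipartite fractional matching. Finally, summation by parts is the classical way to pass from counts to sorted weights in greedy analyses, as in [13]. We know of no earlier proof of the sensitivity bounds of [5], [6] along these lines.

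## II. Methods

Algorithm 1 restates the training procedure of [5]. In each round it encodes and clips every example's gradient, aggregates each coordinate with a function $f^D_{\rm split}$, adds noise, and decodes. The subsections below define and analyze $f^D_{\rm split}$, describe what we need from the encoding, and deduce privacy.

> **Algorithm 1: Node-private gradient descent [5]**
>
> **Input:** graph $G=(V,E,x)$.
> **Public parameters:** loss $\ell$, rounds $T$, step size $\eta$, privacy level $\mu>0$, degree bound $D$, clipping threshold $C_\infty>0$, and the encoding parameters.
>
> 1. Independently of $G$, draw a tight frame $U\in\mathbb R^{d\times d'}$ and a starting point $\theta^{(0)}\in\mathbb R^d$.
> 2. Set $\sigma=C_\infty D\sqrt{Td'}/\mu$.
> 3. For $t=1,\dots,T$:
>    - For each $e\in E$, compute $\mathrm{Kashin}\big(U,\nabla\ell(\theta^{(t-1)};x(e))\big)$ and clip its entries to $[-C_\infty,C_\infty]$, obtaining $\hat x(e)\in\mathbb R^{d'}$.
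>    - For $j=1,\dots,d'$, set $\tilde g^{(t)}_j=f^D_{\rm split}(V,E,\hat x_j)+N(0,\sigma^2)$, using fresh noise.
>    - Set $\theta^{(t)}=\theta^{(t-1)}-\eta\,U\tilde g^{(t)}$.
> 4. Return $\theta^{(1)},\dots,\theta^{(T)}$.

### A. Projection

We write the greedy procedure with a separate budget for each node. When every budget equals $D$, it keeps exactly the edges kept by the projection of [5], [6], and we denote its value by $W(G,D)$. As in [6], ties are broken lexicographically by node identifiers, so deleting a node does not reorder the surviving edges.

> **Algorithm 2: The greedy sum $W(G,b)$**
>
> **Input:** graph $G=(V,E,x)$ with nonnegative weights, and budgets $b:V\to\mathbb Z_{\ge0}$.
>
> 1. Sort the edges by nonincreasing weight.
> 2. For each edge in turn: if both endpoints have positive remaining budget, keep the edge and subtract one from both budgets.
> 3. Return the total weight of the kept edges.

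The following lemma contains all the combinatorics we need. Write $z_+=\max\{z,0\}$.

**Lemma 3.** For every $G\in\mathcal G^{[0,C]}$ and all budgets $a,b:V\to\mathbb Z_{\ge0}$,

$$W(G,a)-W(G,b)\le C\sum_{u\in V}\big(a(u)-b(u)\big)_+ .$$

*Proof.* Let $e_1,\dots,e_m$ be the sorted edges, with weights $w_1\ge\dots\ge w_m\ge0$, and put $w_0=C$. Let $a_i,b_i$ be the budgets remaining in the two runs after $i$ edges, and define

$$\Phi_i=\sum_{u\in V}\big(a_i(u)-b_i(u)\big)_+ .$$

Set $s_i=1$ if only the $a$-run keeps $e_i$, set $s_i=-1$ if only the $b$-run keeps it, and set $s_i=0$ otherwise. We claim that

$$s_i\le\Phi_{i-1}-\Phi_i. \tag{1}$$

Only the terms of $\Phi$ at the two endpoints of $e_i$ can change.

- If $s_i=0$, both runs make the same update, so neither term changes.
- If $s_i=1$, some endpoint $u$ has $b_{i-1}(u)=0<a_{i-1}(u)$. Its term falls by one, and the other endpoint's term does not rise.
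- If $s_i=-1$, some endpoint $u$ has $a_{i-1}(u)=0$. Its term stays zero, and the other endpoint's term rises by at most one.

This proves (1). Since $0\le w_i\le w_{i-1}$ and $\Phi$ is nonnegative,

$$W(G,a)-W(G,b)=\sum_{i=1}^m w_is_i\le\sum_{i=1}^m\big(w_{i-1}\Phi_{i-1}-w_i\Phi_i\big)\le C\,\Phi_0 .\qquad\blacksquare$$

For signed weights, let $G_{\rm pos}$ and $G_{\rm neg}$ be the graphs on $V$ formed by the positive and the negative edges of $G$, respectively, each weighted by $|x|$. The function computed by SplitAndSum in [5] is

$$f^D_{\rm split}(G)=W(G_{\rm pos},D)-W(G_{\rm neg},D).$$

The case $C=1$ of the next statement is Theorem 4 of [5].

**Theorem 4.** For every $C>0$, the function $f^D_{\rm split}$ is a $CD$-Lipschitz extension of $f_{\rm sum}$ from $\mathcal G^{[-C,C]}_D$ to $\mathcal G^{[-C,C]}$. It can be evaluated in time $O(|V|+|E|\log|E|)$.

*Proof.* Two sorts and two linear scans give the running time. If all degrees are at most $D$, no node exhausts its budget before its last edge is scanned. All nonzero edges are then kept, so $f^D_{\rm split}=f_{\rm sum}$.

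Now let $G$ be obtained from an arbitrary $G'\in\mathcal G^{[-C,C]}$ by deleting a node $v$. Let $a$ give every node of $G'$ budget $D$, and let $b$ agree with $a$ except that $b(v)=0$. Under $b$, every edge at $v$ is skipped without affecting any budget, so $W(G'_{\rm pos},b)=W(G_{\rm pos},D)$. Applying Lemma 3 on $G'_{\rm pos}$ to the pairs $(b,a)$ and $(a,b)$ gives

$$0\le W(G'_{\rm pos},D)-W(G_{\rm pos},D)\le CD .$$

The same holds for the negative parts. Hence $f^D_{\rm split}(G')-f^D_{\rm split}(G)$ is the difference of two numbers in $[0,CD]$, and its absolute value is at most $CD$. $\blacksquare$

### B. Kashin Representation

The encoder in Algorithm 1 is that of Lyubarskii and Vershynin [14]. It spreads a gradient over $d'$ small coordinates so that clipping distorts it less. This matters only for accuracy. For privacy, $\mathrm{Kashin}(U,g)$ may be any fixed measurable function of $U$ and the single gradient $g$, with values in $\mathbb R^{d'}$.

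### C. Privacy Analysis

What remains is standard privacy accounting, as in [5]. The result is Theorem 5 of that paper.

**Theorem 5.** Algorithm 1 is $\mu$-GDP with respect to node neighbors, with no restriction on the degrees of its input.

*Proof.* Regard the algorithm as releasing $(U,\theta^{(0)})$ and then the $Td'$ numbers $\tilde g^{(t)}_j$ in order. The first release does not depend on the data, so it is $0$-GDP.

Fix all releases preceding $\tilde g^{(t)}_j$. They determine $U$ and $\theta^{(t-1)}$, so $\hat x_j(e)\in[-C_\infty,C_\infty]$ depends only on the record $x(e)$. Node-neighboring datasets therefore give node-neighboring weighted graphs $(V,E,\hat x_j)$. By Theorems 4 and 1, the release of $\tilde g^{(t)}_j$ is GDP with parameter $C_\infty D/\sigma=\mu/\sqrt{Td'}$.

By Theorem 2, all the releases together are $\mu$-GDP. The output of Algorithm 1 is a function of them. $\blacksquare$

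## III. Discussion

The earlier analysis describes which edges change when a node is inserted. That is more information than privacy requires. It suffices to know how far apart the remaining budgets are, and this can be checked one edge at a time.

The proof also shows where each assumption enters. Sorting is used only in the telescoping sum. The fact that an edge has two endpoints is used only in the third case of (1), and it cannot be dropped. With $D=1$ and unit weights on the hyperedges $\{1,2\},\{2,3,4\},\{3,5\},\{4,6\}$, the greedy sum is $3$, and deleting node $1$ lowers it to $1$. Our argument thus does not settle the hypergraph problem left open in [5], [6].
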